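# The number of fixed point clusters of a data set

Claude

*Autonomous unpublished manuscript*

**Abstract**

A Mahalanobis fixed point cluster (FPC) is a data subset consisting of exactly those points whose squared Mahalanobis distance from the subset is at most a cutoff $c$. This paper asks how many FPCs a data set of $n$ points in $\mathbb R^p$ can have. For fixed $p$ and fixed $c>p$, the largest possible number is

- of exact order $n\log\log n$ if $p=1$ and $c\neq3$,
- equal to $n(n+1)/2$ if $p=1$ and $c=3$,
- at least $n^{p(p+1)/2-1-o(1)}$ and at most of order $n^{p(p+3)/2}$ if $p\ge2$. The upper exponent is attained for $c=p+2$.

The first result also determines the order of the maximum number of fixed points of iterated sigma clipping.

**AMS subject classification:** Primary 62H30; secondary 62F35, 52C45.

**Keywords:** fixed point clusters, sigma clipping, overlapping clusters, Carleson packing

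## 1 Introduction

Most clustering methods return a partition or a hierarchy, and hence fewer than $2n$ clusters. Fixed point cluster analysis (Hennig, 1997, Hennig and Christlieb, 2002) returns every subset that coincides with the set of non-outliers relative to itself, and it is not clear how many there are.

As an example, take the data $1,2,\ldots,1000$. A run of $k$ consecutive points, $2\le k<1000$, is an FPC if and only if

$$\frac{k-1}{2}\le\sqrt{\frac{c(k^2-1)}{12}}<\frac{k+1}{2}.\tag{1.1}$$

There are 2000 FPCs for $c=\chi^2_{1;0.99}\approx6.63$ and 7973 for $c=\chi^2_{1;0.95}\approx3.84$. For $c=3$, all 500500 runs are FPCs.

The number matters for robustness. Hennig (2004) calls a cluster dissolved if, after points have been added, no cluster is similar enough to it. He cautions that a method can avoid dissolution simply by producing many clusters. He then proves robustness results for one-dimensional FPCs, but the number of FPCs is left undetermined. The number also matters for computation, because FPCs are searched for by a fixed point iteration from many starting subsets (Hennig, 2002, 2005). For $p=1$ this iteration is the sigma clipping used in astronomy, with the mean as center, threshold $\sqrt c$, and readmission of rejected points.

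Earlier theory concerns the convergence of the iteration (Hennig and Christlieb, 2002), asymptotics under a model (Hennig, 2003; see Johansen and Nielsen, 2013, for the related Huber-skip estimator), and robustness. The only worst-case bound that seems to be available comes from counting all subsets that an ellipsoid can cut out, as Bernholt and Fischer (2004) did for the minimum covariance determinant estimator. It is of order $n^{p(p+3)/2}$, which is $n^2$ on the line.

The aim of the present paper is to find out how much of this bound remains once the fixed point condition is imposed. Section 2 gives the definitions. Section 3 settles the one-dimensional case for all $c>1$: the value $c=3$ is the only one with quadratic growth, and for all others the order is $n\log\log n$. Section 4 treats higher dimensions, and Section 5 contains some discussion. The longer proofs are in the Appendix.

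## 2 Fixed point clusters

Let $\mathbf x_n=\{x_1,\ldots,x_n\}\subset\mathbb R^p$. Ties are allowed, and points with different indexes are counted separately. For a nonempty subset $C$, let $m(C)$ be its mean and $\mathbf S(C)$ its covariance matrix with divisor $|C|$.

**Definition 2.1** *The* **domain** *of $C$ is*

$$D(C)=\{x:\ (x-m(C))'\mathbf S(C)^{-1}(x-m(C))\le c\}.$$

*If $\mathbf S(C)$ is singular, the domain is formed within the affine hull of $C$. The set $C$ is an* **FPC** *if it consists of all data points in $D(C)$. The maximum number of FPCs over all data sets of $n$ points in $\mathbb R^p$ is denoted by $F_p(n,c)$.*

This is Definition 6.1 of Hennig (2004), where $c=\chi^2_{p;1-\alpha}$. Throughout, $c>p$, which holds for all levels $\alpha$ in practical use.

FPCs are affine invariant, and an FPC is unaffected by adding or deleting points outside its domain. Hence all FPCs of several data sets survive if these are placed far enough apart. In particular, $F_p(n,c)$ is nondecreasing in $n$.

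The notation $A\lesssim B$ means $A\le KB$ for a constant $K$ that does not depend on $n$ or on the data, and $A\asymp B$ means $A\lesssim B\lesssim A$. A "power of 2" may have any integer exponent.

## 3 One-dimensional data

### 3.1 Results

Let $x_1\le\ldots\le x_n$. Every FPC is a run of consecutive points. If its domain is $[a,b]$, then its mean is $(a+b)/2$ and its variance is $(b-a)^2/(4c)$. FPCs with variance 0 are called trivial; there are at most $n$ of them.

**Theorem 3.1** *Let $c>1$.*

*a) If $c=3$, then $F_1(n,c)=n(n+1)/2$.*

*b) If $c\ne3$, there are constants $k_1,k_2>0$, depending only on $c$, such that*

$$k_1\,n\log\log n\ \le\ F_1(n,c)\ \le\ k_2\,n\log\log n\qquad\text{for all }n\ge16.$$

*The lower bound is attained by data without ties.*

Part a) holds because there are only $n(n+1)/2$ runs, and for $c=3$ condition (1.1) is fulfilled for every $k$. Part b) is developed in the next two subsections.

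The proof also shows what a superlinear number of FPCs requires. Let $\gamma(C,C')=|C\cap C'|/|C\cup C'|$ be the Jaccard coefficient.

**Proposition 3.2** *Let $p=1$ and $c>1$.*

*a) For every fixed $\gamma_0<1$, the FPCs can be divided into $O(n)$ groups such that $\gamma(C,C')\ge\gamma_0$ within each group. This includes the case $c=3$.*

*b) If $c\ne3$, and the gaps $x_{i+1}-x_i$ are positive and within a factor $\Delta$ of each other, the number of FPCs is $O(n\log\log(16\Delta))$.*

### 3.2 Data sets with many FPCs

The construction arranges for a small share of the points to be the left end of about $k$ FPCs each. The other points only serve to adjust variances. They can be packed into tight groups, and by affine invariance these groups can carry FPCs of their own.

**Lemma 3.3** *For every $c>1$ there is an even integer $K\ge4$ with the following property. Let $k\ge2$ and $\pi=(2/K)^k$. If some data set of $L$ distinct points has $fL$ FPCs, then there is a data set of $K^kL$ distinct points whose number of FPCs per point is at least*

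$$(1-\pi)f+\pi\,\frac{k-1}{2}.$$

Start from a single point and apply the lemma $1/\pi$ times. Since $(1-\pi)^{1/\pi}<\frac12$, the result has at least $(k-1)/4$ FPCs per point. Its size $n_k$ satisfies

$$\log n_k=k(K/2)^k\log K\le K^k\log K.$$

For large $n$, take the largest $k$ with $K^k\log K\le\log n$, so that $k\asymp\log\log n$. Place $\lfloor n/n_k\rfloor$ copies far apart and fill up with remote points. This gives at least $n(k-1)/8$ FPCs. Together with $F_1(n,c)\ge n$ for the remaining $n$, it proves the lower bound in Theorem 3.1 b).

### 3.3 The upper bound

FPCs with nearly equal domains are treated together. Let $\eta\in(0,\frac18]$ be a small constant, depending on $c$. The **scale** of a nontrivial FPC with domain $[a,b]$ is the power of 2, $r$, with $r\le b-a<2r$.

**Definition 3.4** *A* **window** *$W$ is a nonempty class consisting of all nontrivial FPCs with given values of $r$, $\lfloor a/(\eta r)\rfloor$ and $\lfloor b/(\eta r)\rfloor$. Let $a_W$ be the smallest $a$ and $b_W$ the largest $b$ in $W$, and let $V_W$ be the set of data points in $[a_W,b_W]$.*

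- *The left and right* **rims** *consist of the points of $V_W$ within distance $\eta r$ of $a_W$ and $b_W$, respectively.*
- *The left and right* **ends** *are defined in the same way with distance $r/4$. The number of points in the two ends is $M_W$.*
- *The* **spacing** *$\lambda_W$ is the power of 2 with $\lambda_W\le r/|V_W|<2\lambda_W$.*

Members of a window differ only in the rims, and $b_W-a_W<3r$. Furthermore,

$$\text{only }O(1)\text{ windows of scale }r\text{ come within distance }r\text{ of a given location.}\tag{3.1}$$

**Lemma 3.5** *Let $\eta$ be small enough. Let $C\neq C'$ belong to a window $W$ and have domains $[a,b]$ and $[a',b']$. Let $\delta^-$ and $\delta^+$ be the numbers of points of the symmetric difference $C\triangle C'$ in the left and right rim, and $\delta=\delta^-+\delta^+$.*

*a) $\delta\lesssim\eta|C'|$, with a constant independent of $\eta$. In particular, $|V_W|\le1.2\,|C'|$.*

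*b) If $c\ne3$, the four numbers*

$$\delta^-,\qquad|a-a'|/\lambda_W,\qquad\delta^+,\qquad|b-b'|/\lambda_W$$

*are all $\lesssim\delta$, and at least three of them are $\gtrsim\delta$.*

Thus for $c\ne3$ the two borders of an FPC are coupled: moving one of them across data points forces a change at the other. From now on $\eta$ is fixed.

**Lemma 3.6** *There are $O(n)$ windows. For every $M\ge1$, there are $O(n/M)$ windows with $M_W\ge M$. Consequently,*

$$\sum_W\left(1+M_W^{1/2}\right)\lesssim n,\qquad\sum_WM_W\lesssim n\log n.$$

The next lemma charges the members of a window to places in its rims where the local spacing of the data matches $\lambda_W$.

**Lemma 3.7** *Let $c\ne3$. There are weights $\omega_\lambda(i)\ge0$, indexed by the powers of 2, such that $\sum_\lambda\omega_\lambda(i)\lesssim1$ for every $i$, and every window satisfies*

$$|W|\ \lesssim\ 1+M_W^{1/2}+\sum_{x_i\text{ in a rim of }W}\omega_{\lambda_W}(i).$$

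It remains to limit the overlap of windows with the same spacing. For $c\ne3$, an FPC has a different variance from the uniform distribution on its domain. The local density therefore has to fluctuate within every window, and only few points can see it stay near one value over many windows.

**Lemma 3.8** *Let $c\ne3$. There is $\kappa>0$ with the following property. Let $\mathcal F$ be any family of windows with the same spacing, and let $h(i)$ be the number of $W\in\mathcal F$ with $x_i\in V_W$. Then, for all integers $k\ge0$,*

$$\sum_i\,(h(i)-2k)_+\ \lesssim\ e^{-\kappa k}\,\Big|\bigcup_{W\in\mathcal F}V_W\Big|.$$

These lemmas lead to a bound of order $kn+e^{-\kappa k}n\log n$ for every $k\ge1$, which is smallest for $k\asymp\log\log n$.

Several tools in the proofs are borrowed. The charging in Lemma 3.6 is of the kind used for well-separated pair decompositions (Callahan and Kosaraju, 1995). Lemma 3.8 combines a Carleson packing estimate, obtained from a concave potential as in the Bellman function method (Nazarov, Treil and Volberg, 2001), with a self-improvement in the manner of John and Nirenberg (1961).

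## 4 Multivariate data

In higher dimensions the count is far from linear for every cutoff. The uniform distribution on an ellipsoid has exactly that ellipsoid as its domain if $c=p+2$, and this is the counterpart of $c=3$.

**Theorem 4.1** *Let $p\ge2$, $c>p$ and $\epsilon>0$ be fixed. For all large enough $n$,*

$$n^{p(p+1)/2-1-\epsilon}\ \le\ F_p(n,c)\ \lesssim\ n^{p(p+3)/2}.$$

*If $c=p+2$, then $F_p(n,c)\ge n^{p(p+3)/2-\epsilon}$ for all large enough $n$.*

The upper bound is the ellipsoid count mentioned in Section 1. For the lower bounds, a continuous distribution with a whole manifold of fixed points is imitated by data on finitely many rays.

**Remark 4.2** *Sets of $p$ points in general position are FPCs, which gives the obvious lower bound of order $n^p$. Theorem 4.1 improves on this for all $c>p$ if $p\ge3$. Moreover, each FPC constructed in the proof contains a fixed positive fraction of the data. For $p=5$, the dimension of the seismic data in Hennig (2004), the exponent lies between 14 and 20.*

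## 5 Discussion

On the line, and for $c\ne3$, FPC analysis yields at most $O(\log\log n)$ times as many clusters as a hierarchy. Its robustness against added points is therefore not obtained by offering every interval as a cluster. For $c=3$, which corresponds to $\alpha\approx0.083$, every interval can indeed be a cluster. The constant $k_2$ must grow without bound as $c\to3$, as (1.1) shows.

Proposition 3.2 a) supports the practice of reporting one representative for each group of similar FPCs. On the line, linearly many representatives always suffice. In higher dimensions, Theorem 4.1 shows that listing all FPCs is not a realistic goal in the worst case, even if small ones are ignored. The FPCs constructed there are very similar to each other, so the theorem does not rule out a short list of representatives.

All results concern the worst case, and nothing is claimed about typical samples. For $p\ge2$ and $c\ne p+2$, the exponent has not been determined: the two bounds on it differ by $p+1$. In particular, it remains open whether $p+2$ is the only cutoff attaining the largest exponent, as it is for $p=1$.

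## 6 Appendix: Proofs

**Proof of Lemma 3.3:** A *pattern of length $P$* is a set of $P$ distinct points in $(0,P)$ with mean $P/2$. Its *excess* is

$$e=\sum_x(x-P/2)^2-P^3/12,\qquad\text{so that }|e|\le P^3/4.$$

Patterns can be concatenated by translation, and the result is a pattern. The excess is additive under concatenation, because $e=\sum_x(x-z)^2-\int_0^P(x-z)^2dx$ for every $z$.

Put $\beta=\frac1{4c}-\frac1{12}$ and call a pattern *tuned* if $e=\beta P^3$. A tuned pattern has variance $P^2/(4c)$ and domain $[0,P]$. It is therefore an FPC in any concatenation of which it is a part.

Call the pattern $\{\frac12\}$ a *plain point*, and let $w_0$ consist of $L$ plain points. For $j=1,\ldots,k$, let

$$w_j=w_{j-1}\,w_{j-1}\,b_j,$$

where the *block* $b_j$ is a pattern of length $B_j=(K-2)K^{j-1}L$, chosen so that $w_j$ is tuned. The length of $w_j$ is $K^jL$. The variance required of $b_j$, divided by $B_j^2$, is

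$$\frac1{12}+\frac{\beta(K^jL)^3-2e(w_{j-1})}{B_j^3}=\frac1{4c}+O(1/K),$$

uniformly in $j$ and $L$. Since $c>1$, an even $K\ge4$ can be fixed such that this always lies in $(0,\frac14)$.

To build $b_j$, let $Y$ consist of $B_j/(2L)$ copies of the given data set, placed far apart. Take two copies of $Y$, contracted by a small factor, with means $B_j/2\pm d$. Choose $d$ to give the required variance. As the factor tends to 0, $d$ tends to a limit in $(0,B_j/2)$. For a small enough factor, $b_j$ is thus a pattern, and the domains of the FPCs of each copy of $Y$ lie in $(0,B_j)$ and avoid the other copy. All these FPCs are then FPCs of $w_k$.

The data set $w_k$ has $2^kL=\pi K^kL$ plain points. Its blocks therefore provide $(1-\pi)K^kLf$ FPCs.

Now let $2\le j\le k$. In $w_{j-1}w_{j-1}$, consider the part of length $K^{j-1}L$ that begins at one of the $2^{j-1}L$ plain points of the first copy. It is a cyclic rearrangement of the plain points and blocks of $w_{j-1}$. By additivity it is tuned, and so it is an FPC. Since $w_k$ contains $2^{k-j}$ copies of $w_j$, this yields $2^{k-1}L$ FPCs for each $j$.

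These FPCs differ from each other in size or first point, and they differ from those inside blocks. Their total number is $(k-1)2^{k-1}L=\pi K^kL(k-1)/2$. □

**Proof of Lemma 3.5:** Constants in this proof do not depend on $\eta$. Use an affine coordinate in which $[a,b]=[-1,1]$. Put $y=a-a'$, $z=b'-b$ and $N=|C'|$, so that $|y|,|z|\le2\eta$. Let $u=\pm\delta^-$ and $v=\pm\delta^+$, with positive sign if $C'$ has more points than $C$ on that side.

The sums of $x$ and of $x^2-1/c$ over $C$ vanish, and all points of $C\triangle C'$ are within $2\eta$ of $\pm1$. The set $C'$ has mean $(z-y)/2$ and variance $(1+(y+z)/2)^2/c$. Summing the same two functions over $C'$ gives

$$\begin{aligned}N(z-y)/2&=v-u+O(\eta\delta),\\ N(y+z)/c+O\big(\eta N(|y|+|z|)\big)&=(1-1/c)(u+v)+O(\eta\delta).\end{aligned}$$

For small $\eta$ it follows that $N(|y|+|z|)\lesssim\delta$, and then

$$\begin{aligned}2Ny&=(c+1)u+(c-3)v+O(\eta\delta),\\ 2Nz&=(c-3)u+(c+1)v+O(\eta\delta).\end{aligned}\tag{6.1}$$

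The determinant is $8(c-1)\neq0$. Therefore $\delta\lesssim N(|y|+|z|)\lesssim\eta N$, and $\delta\le N/10$ for small $\eta$. Since $V_W$ is the union of two members of $W$, part a) follows.

By a), $N|y|\asymp|a-a'|/\lambda_W$ and $N|z|\asymp|b-b'|/\lambda_W$, where the right hand sides are in the original coordinate. If $c\ne3$, any two of the four linear forms

$$u,\qquad(c+1)u+(c-3)v,\qquad v,\qquad(c-3)u+(c+1)v$$

are linearly independent. Of any two of them, one thus has absolute value $\gtrsim|u|+|v|=\delta$. For small $\eta$ the errors in (6.1) do not affect this, which proves b). □

**Proof of Lemma 3.6:** The following balance property is needed here and once more below:

$$|V_W\cap[a_W+r/2,\infty)|\ \ge\ \tfrac12\,|\text{left end of }W|,\tag{6.2}$$

and symmetrically on the right. To see it, take $C\in W$ with domain $[a_W,a_W+\ell]$. The points of the left end lie at least $\ell/4$ below its mean, and no point of $C$ lies more than $\ell/2$ above its mean.

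Let $\epsilon=\min(\frac14,c^{-1/2})$, and let $P$ be any set of marked data points. It is shown first that only $O(|P|)$ windows contain in $V_W$ two marks at distance at least $\epsilon r$.

For the powers of 2, $\rho$, choose nested sets $P_\rho\supseteq P_{2\rho}$, where $P_\rho$ is a maximal subset of $P$ with mutual distances at least $\rho$. For large $\rho$, it is one fixed point. Given a window as above, take $\rho\in(\epsilon r/4,\epsilon r/2]$. Each of the two marks is at distance less than $\rho$ from a point of $P_\rho$. These two points are distinct and less than $4r$ apart, so one of them lies in $P_\rho\setminus P_{4r}$. Charge the window to it. A point can be charged for only $O(1)$ values of $r$, and so by (3.1) only $O(1)$ times.

The range of an FPC is at least twice its standard deviation, hence at least $r/\sqrt c$. Marking all points shows that there are $O(n)$ windows.

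If $M_W\ge M$, one end has at least $M/2$ points. By (6.2), $V_W$ contains two runs of at least $M/4$ points each, at distance at least $r/4$. Marking the points whose index is divisible by $\lceil M/4\rceil$ gives the bound $O(n/M)$. The two sums follow by summing over $M\le n$. □

**Proof of Lemma 3.7:** Call a pair $i<j$ *$\lambda$-regular* if

$$\lambda/K_0\le\frac{x_j-x_i}{j-i}\le K_0\lambda,$$

where $K_0$ is a large constant. Let $\omega_\lambda(i)$ be the sum of $(j-i)^{-3/2}$ over all $j$ for which $(i,j)$ is $\lambda$-regular. A pair is regular for only $O(1)$ values of $\lambda$, so $\sum_\lambda\omega_\lambda(i)\lesssim1$.

Fix $W$ and put $\lambda=\lambda_W$. For $C\in W$ with domain $[a,b]$, let $t(C)=a/\lambda+|\{i:x_i<a\}|$. By Lemma 3.5 b),

$$|t(C)-t(C')|=|a-a'|/\lambda+\delta^-\asymp\delta,\qquad1\le\delta\le M_W.$$

After a translation and multiplication by a constant, the values $t(C)$ are at least 1 apart and lie in $[0,G^J)$, where $G=36^2$ and $G^J\lesssim1+M_W$.

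Divide this interval repeatedly into $G$ equal children, down to length 1, and call the resulting intervals nodes. A node is *full* if at least 36 of its children contain values. By induction, a node of length $H$ contains at most $H^{1/2}$ values that lie in no full node within it, itself included. Assigning every other value to its smallest full node gives

$$|W|\lesssim1+M_W^{1/2}+\sum_{\text{full nodes}}H^{1/2},\tag{6.3}$$

where $H$ is the length of the node.

In a full node, choose 18 FPCs from pairwise non-adjacent children. Any two of them have $\delta\asymp H$. By Lemma 3.5 b), either the first two or the last two of the four numbers are both $\asymp H$. Color the pair "left" or "right" accordingly. Every two-coloring of the pairs of 18 objects contains four objects all of whose pairs have the same color (Greenwood and Gleason, 1955).

Suppose the color is "left"; the other case is analogous, with right borders. The four left borders $a_1<\ldots<a_4$ define three intervals $[a_l,a_{l+1})$, each of length $\asymp H\lambda$ and with $\asymp H$ data points. There are $\asymp H^2$ pairs with $x_i\in[a_1,a_2)$ and $x_j\in[a_3,a_4)$. Each has $j-i\asymp H$ and $x_j-x_i\asymp H\lambda$, so it is $\lambda$-regular if $K_0$ is large enough. The point $x_i$ lies in a rim, and the total weight of these pairs is $\asymp H^{1/2}$.

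It remains to check that a pair is used by only $O(1)$ nodes. The difference $j-i$ leaves $O(1)$ possibilities for $H$. Suppose two nodes of length $H$ use $x_i$ on the same side. Then they contain FPCs whose borders on that side are separated by a distance $O(H\lambda)$ and by $O(H)$ data points. Lemma 3.5 b) gives $\delta\lesssim H$ for these FPCs, so the nodes are within distance $O(H)$ of each other. The lemma now follows from (6.3). □

**Proof of Lemma 3.8:** The first step is to show that every family $\mathcal F$ with a common spacing satisfies

$$\sum_{W\in\mathcal F}|V_W|\le K_1\Big|\bigcup_{W\in\mathcal F}V_W\Big|\tag{6.4}$$

for a constant $K_1>1$. Rescale so that the spacing is 1. Let $\mu$ be the counting measure of the union, with total mass $n'$. For $g>0$ define

$$f_g(y)=\frac{\mu([y,y+g))}{g},\qquad\Phi(g)=\int\varphi(f_g(y))\,dy,\qquad\varphi(t)=\frac t{1+t}.$$

Then $0\le\Phi(g)\le n'$. Let $Q\ge16$ be a power of 2, to be fixed below. The value $f_{Qg}(y)$ is the mean $\bar t$ of the numbers $t_l=f_g(y+lg)$, $l=0,\ldots,Q-1$. Hence

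$$\Phi(Qg)-\Phi(g)=\int I_g(y)\,dy,$$

where

$$I_g(y)=\varphi(\bar t)-\frac1Q\sum_l\varphi(t_l)=\frac1Q\sum_l\frac{(t_l-\bar t)^2}{(1+t_l)(1+\bar t)^2}\ge0.$$

Summing over all powers of 2 and telescoping gives

$$\sum_g\int I_g(y)\,dy\le n'\log_2Q.\tag{6.5}$$

For $W\in\mathcal F$ of scale $r$, choose $C\in W$ with domain $[a,b]$. By Lemma 3.5 a), $r/2.4<|C|\le r$. Take $g=4r/Q$ and $y\in[a-r,a]$. The $Q$ cells of length $g$ starting at $y$ cover $[a,b]$, so $\max t_l>1/10$. The cells inside $[a,b]$ have total length at least $r/2$, so $\min t_l\le2$.

Suppose that $\max t_l-\min t_l\le1/Q$. Then the distribution function of $C$ is uniformly within $O(1/Q)$ of that of the uniform distribution on $[a,b]$. Its variance is therefore $(b-a)^2(\frac1{12}+O(1/Q))$, with absolute constants. But the variance equals $(b-a)^2/(4c)$ and $c\ne3$. So $Q$ can be fixed large enough to exclude this case.

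Consequently $\bar t-\min t_l\ge Q^{-2}$. The term of $I_g(y)$ belonging to the smallest $t_l$ then shows $I_g(y)\gtrsim1$. Thus

$$\int_{a-r}^aI_g(y)\,dy\gtrsim r\ge|V_W|.$$

For each $r$, the intervals $[a-r,a]$ have bounded overlap by (3.1). So (6.5) implies (6.4).

Now put $\mathcal F_0=\mathcal F$. Obtain $\mathcal F_{j+1}$ by removing from $\mathcal F_j$ a minimal subfamily whose sets $V_W$ have the same union as those of $\mathcal F_j$. Let $U_j$ be the size of this union. The $V_W$ are runs, so no point belongs to more than two members of a minimal subfamily. By (6.4),

$$S_k:=\sum_{j\ge k}U_j\le\sum_{W\in\mathcal F_k}|V_W|\le K_1U_k.$$

Hence $S_{k+1}=S_k-U_k\le(1-1/K_1)S_k$, and therefore $U_k\le K_1(1-1/K_1)^kU_0$. Finally,

$$\sum_i(h(i)-2k)_+\le\sum_{W\in\mathcal F_k}|V_W|\le K_1U_k.\qquad\square$$

**Proof of the upper bound in Theorem 3.1 b):** Let $h_\lambda(i)$ be the number of windows of spacing $\lambda$ that have $x_i$ in a rim. By Lemmas 3.6 and 3.7, the number of FPCs is

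$$\lesssim n+\sum_\lambda\sum_i\omega_\lambda(i)\,h_\lambda(i).\tag{6.6}$$

Say that $W$ *covers* $W'$ if they have the same spacing, their scales satisfy $r\ge32r'$, and their left rims or their right rims share a point. Consider the uncovered windows of spacing $\lambda$ that have $x_i$ in the left rim. Their scales are within a factor 32 of each other, so there are $O(1)$ of them by (3.1). The same holds for right rims.

Let $W$ cover $W'$, with a common point $x$ in the left rims, say. The points of $V_{W'}$ below $x$ belong to the left end of $W'$. By (6.2), at least a third of $V_{W'}$ therefore lies in $[x,x+3r']$. This interval is contained in $[a_W,a_W+r/4]$. Hence $V_{W'}$ is a run of at most $3M_W$ points that meets an end of $W$.

It follows that the sets $V_{W'}$ of all windows covered by $W$ have a union of size $O(M_W)$. Let $h^*_\lambda(i)$ count only the covered windows in $h_\lambda(i)$. Lemmas 3.8 and 3.6 give

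$$\sum_\lambda\sum_i(h_\lambda^*(i)-2k)_+\lesssim e^{-\kappa k}\sum_WM_W\lesssim e^{-\kappa k}\,n\log n.$$

Insert $h_\lambda(i)\le O(1)+2k+(h^*_\lambda(i)-2k)_+$ into (6.6) and use $\sum_\lambda\omega_\lambda(i)\lesssim1$. The number of FPCs is then $\lesssim(1+k)n+e^{-\kappa k}n\log n$. Take $k=\lceil\kappa^{-1}\log\log n\rceil$. □

**Proof of Proposition 3.2:** For a), use the windows as groups, and give each trivial FPC its own group. Lemmas 3.5 a) and 3.6 do not need $c\ne3$, and $\eta$ can be chosen so small that $\delta\le(1-\gamma_0)|C'|$.

For b), $\lambda_W$ is within a constant factor of the average gap in any member of $W$, so only $O(\log(2\Delta))$ spacings occur. Apply Lemma 3.8 to all windows of each spacing, bounding the union by $n$. Then (6.6) is $\lesssim(1+k)n+e^{-\kappa k}n\log(2\Delta)$. Take $k=\lceil\kappa^{-1}\log\log(16\Delta)\rceil$. □

**Proof of Theorem 4.1:** Every FPC is cut out of the data by a quadratic inequality. In the singular case, add a large multiple of the squared distance from its affine hull to the quadratic form. Quadratic inequalities correspond to half-spaces in dimension $D=p(p+3)/2$, and these cut out $O(n^D)$ subsets of $n$ points (Cover, 1965). This is the upper bound.

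*A continuous model.* For $\theta=(m,A)$ with $A$ positive definite, let $E_\theta=\{x:(x-m)'A^{-1}(x-m)\le1\}$, and let $\theta_0=(0,I)$. Put $\phi(x)=(1,x,xx')$ and

$$\Psi(T_0,T_1,T_2)=\left(\frac{T_1}{T_0},\ c\Big(\frac{T_2}{T_0}-\frac{T_1T_1'}{T_0^2}\Big)\right).$$

A set $C$ with nonsingular covariance matrix has domain $E_\theta$ with $\theta=\Psi(\sum_{x\in C}\phi(x))$.

Let $\nu$ be Lebesgue measure, normalized to give the unit ball mass 1, plus a possibly negative mass $c/(p+2)-1$ at the origin. Put $T(\theta)=\int_{E_\theta}\phi\,d\nu$. The uniform distribution on $E_\theta$ has covariance matrix $A/(p+2)$. Hence $\Psi(T(\theta))=\theta$ on the manifold

$$\mathcal M=\{(0,A):\det A=1\},$$

which has dimension $d=p(p+1)/2-1$. If $c=p+2$, the identity holds for all $\theta$; in that case let $\mathcal M$ be the whole parameter space and $d=D$.

Let $B$ be the ball of radius $\rho_0<1$ about the origin. As $\rho_0\to1$, the $\nu$-mass of $B$ tends to $c/(p+2)$, and its normalized second moment matrix $\sigma^2I$ tends to $I/c$. Since $c>p$, $\rho_0$ can be fixed so that the mass is positive and $p\sigma^2<\rho_0^2$.

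*Reduction to rays.* For $\theta$ near $\theta_0$ and a unit vector $u$, let $\tau(\theta,u)$ be the $p$th power of the distance at which the ray through $u$ leaves $E_\theta$. Then $T(\theta)-\int_B\phi\,d\nu$ is the spherical average of

$$g(\theta,u)=\int_{\rho_0^p}^{\tau(\theta,u)}\phi(\tau^{1/p}u)\,d\tau.$$

Fix an integer $s\ge2$. The Taylor coefficients of $g$ at $\theta_0$ up to order $s$ are finitely many continuous functions of $u$. By Carathéodory's theorem, there are distinct directions $u_1,\ldots,u_q$ and weights $w_j>0$ that reproduce the spherical averages of all of them. Therefore

$$T(\theta)=\int_B\phi\,d\nu+\sum_jw_jg(\theta,u_j)+O(|\theta-\theta_0|^{s+1}).\tag{6.7}$$

*The data.* Let $\xi>0$ be small and $N\to\infty$. Constants in $O(\cdot)$ below do not depend on $\xi$. Choose $\asymp N^{d(1-1/s)}$ points of $\mathcal M$ within $N^{-1/s}$ of $\theta_0$, with mutual distances at least $1/N$. By the pigeonhole principle there are a subset $\Theta$, comprising a fraction at least $\lceil1/\xi\rceil^{-q}$ of them, and a $\theta_*\in\Theta$ such that

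$$Nw_j\big(\tau(\theta,u_j)-\tau(\theta_*,u_j)\big)\text{ is within }\xi\text{ of an integer for all }\theta\in\Theta\text{ and all }j.\tag{6.8}$$

On ray $j$, place the points $\tau^{1/p}u_j$ for all

$$\tau=\tau(\theta_*,u_j)+\frac{i+1/2}{Nw_j}\in[\rho_0^p,2],\qquad i\in\mathbb Z.$$

Choose a real number $N'=N+O(1)$ such that the first coordinate of $N'T(\theta_*)$ is an integer. Further points are now added in $B$ so that the sum of $\phi$ over all data in $E_{\theta_*}$ equals $N'T(\theta_*)$ exactly.

This is possible for large $N$. By (6.7), the additional points must be $\asymp N$ in number, with a prescribed mean tending to 0 and a prescribed covariance matrix tending to $\sigma^2I$. Distribute them equally over the $2p$ positions $\pm\sqrt p\,\sigma e_l$, where the $e_l$ are the coordinate vectors, and put the fewer than $2p$ remaining points at the origin. An affine map tending to the identity makes the moments exact, and the points stay in $B$.

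*The FPCs.* Let $\hat T(\theta)$ be the sum of $\phi$ over the data in $E_\theta$. For $\theta\in\Theta$, the midpoint rule, (6.8) and (6.7) give

$$\hat T(\theta)-\hat T(\theta_*)=N\big(T(\theta)-T(\theta_*)\big)+O(\xi)+o(1).$$

Since $N'-N$ is bounded and $|\theta-\theta_*|\to0$, it follows that $\hat T(\theta)=N'T(\theta)+O(\xi)+o(1)$. The map $\Psi$ is unchanged by scalar multiplication and is smooth near $T(\theta_0)$. So $\hat\theta=\Psi(\hat T(\theta))$ satisfies

$$|\hat\theta-\theta|\le(O(\xi)+o(1))/N.$$

By (6.8), the border of $E_\theta$ meets ray $j$ at a $\tau$-distance of at least $(\frac12-\xi)/(Nw_j)$ from every data point on it. For small $\xi$ and large $N$, the ellipsoids $E_{\hat\theta}$ and $E_\theta$ therefore contain the same data points, and these form an FPC. Also $|\hat\theta-\theta|<1/(2N)$, so different $\theta\in\Theta$ give different FPCs.

Thus $O(N)$ points have $\gtrsim N^{d(1-1/s)}$ FPCs, each containing $\asymp N$ points. Take $s>2d/\epsilon$ and $N\asymp n$, and fill up to $n$ points with remote ones. □
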